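# A Distributed Algorithm for Least Squares Solutions of Linear Algebraic Equations Over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaviani and Elia showed that $m$ agents, each holding some rows of $[A,b]$, can solve $Ax=b$ over a random network with doubly stochastic weights, without knowing its distribution and without B-connectivity. Their theorem requires an exact solution to exist and gives no rate. We remove both limitations under a weaker connectivity assumption. Our algorithm is a linear iteration of Krasnoselskii-Mann type with constant parameters, in which one agent uses a negative relaxation. A message consists of two vectors of the size of $x$. For consistent and inconsistent equations of any rank, the estimates converge almost surely and in mean square to the least squares solution nearest to the average initial state. On every realization, the error decays geometrically in the number of completed rounds of communication, however long these last. With a suitable step size, each factor of two in accuracy costs $O(m^7\kappa)$ rounds, where $\kappa$ is a condition number of the whole system. With three more scalars per message, almost sure convergence and the rate hold without any global information.

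## I. Introduction

In estimation over sensor networks, the rows of a linear equation $Ax=b$ in $q$ unknowns are collected by different agents. Measurement errors usually make the equation inconsistent, and the links between the agents may fail for unpredictable lengths of time.

Consistent equations are well studied. Exponential convergence over uniformly connected networks is proved in [2], [3], and conditions that allow unbounded silent periods are discussed in [4]. Alaviani and Elia [1] consider finitely many doubly stochastic weight matrices, and assume that those which recur infinitely often connect the network. They prove that a random Krasnoselskii-Mann iteration converges to the solution nearest to the initial state. Yi *et al.* [5] obtain an exponential mean square rate for projection consensus when the graph process is $*$-mixing. Rates under unrestricted switching are delicate: in infinite dimension, products of five projections can fail to converge in norm even though the whole family is well conditioned [6].

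For inconsistent equations, the methods known to us need more than [1] does. The algorithms in [7], [8] use a fixed graph. Gradient tracking [9] uses B-connectivity and a step size that depends on B. The least squares algorithm in [5] needs $*$-mixing, full column rank and diminishing steps, and its rate is sublinear. Unbounded silent periods are allowed in [10], but there the agents average the $q\times q$ matrices $A_i^TA_i$, and each one solves the entire normal equations. One can also rewrite the problem as a larger consistent equation [2], at the price of messages that grow with $m$. Zero-gradient-sum and equalizing methods [11], [12] require every agent's own block to have full column rank.

**Contribution:** We extend the conclusion of [1, Theorem 1] in three ways.

1. The equation need not have a solution. Messages and state variables still have size $O(q)$, and no rank condition is imposed.
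2. The weights may be any doubly stochastic matrices that carry infinite total weight across every cut.
3. An explicit geometric rate holds on every realization. It does not depend on $q$, on the distribution of the graphs, on the lengths of the silent periods, or on the conditioning of subsystems.

The iteration of [1] cannot achieve the first item (Example 1), so we change it. We use the conservation principle of Lu and Tang [11], applied to a splitting of $-A^TA$ into $m-1$ positive definite terms and one negative definite term. Offsetting artificial curvature by one concave summand appears in centralized optimization [13]. The new points are that this indefinite system has a common quadratic Lyapunov function for all doubly stochastic weights, and that this function contracts in every round.

Section II collects preliminaries and Section III states the problem. Section IV contains the algorithm and the theorems, and Section V gives two examples. The longer proofs are in the appendices.

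*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $A^+$ is the pseudoinverse, $\lambda^+_{\min}$ is the smallest positive eigenvalue, and $\preceq$ is the semidefinite order. A vector $y\in\mathbb R^{mq}$ has blocks $y_1,\dots,y_m\in\mathbb R^q$, and an $m\times m$ matrix acts on it by $(Wy)_i=\sum_jW_{ij}y_j$. In a sequence, $y_{n,i}$ is block $i$ at time $n$. The vector with all blocks equal to $p$ is $\mathbf 1\otimes p$. Intervals $[s,t)$ of time consist of integers.

## II. Preliminaries

A matrix is *doubly stochastic* if it is nonnegative and all its row and column sums are 1. A *cut* is a nonempty proper subset of $\{1,\dots,m\}$.

**Definition 1:** Given doubly stochastic matrices $W_0,W_1,\dots$, the interval $[s,t)$ is a *round* if
$$\sum_{n=s}^{t-1}\ \sum_{i\in S,\,j\notin S}(W_n)_{ij}\ge1\quad\text{for every cut }S.$$
We write $\nu_n$ for the largest number of disjoint rounds contained in $[0,n)$.

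**Definition 2:** For $y\in\mathbb R^{mq}$, let
$$\mathcal D_W(y)=\sum_{i,j}W_{ij}\|y_i-y_j\|^2,\qquad J_W(y)=\sum_{i,j}W_{ij}\|y_i-y_j\|,$$
$$G(y)=\sum_{i<j}\|y_i-y_j\|,\qquad R(y)=\max_i\|y_i-y_1\|.$$

**Lemma 1:** Let $W$ be doubly stochastic and $u=(W-I)y$. Then
$$\sum_iu_i=0,\quad 2\langle y,u\rangle=-\mathcal D_W(y),\quad \|u\|^2\le\mathcal D_W(y),\quad\sum_i\|u_i\|\le J_W(y).\tag{1}$$
For any set $S$ of indices and any scalars or vectors $\varphi_1,\dots,\varphi_m$,
$$\sum_{i\in S}\sum_jW_{ij}(\varphi_j-\varphi_i)=\sum_{i\in S,\,j\notin S}(W_{ij}\varphi_j-W_{ji}\varphi_i).\tag{2}$$

*Proof:* We have $u_i=\sum_jW_{ij}(y_j-y_i)$, so both inequalities follow from convexity. The identities follow by expanding and using the row and column sums. ∎

**Lemma 2** *(Birkhoff's theorem)*: Every doubly stochastic matrix is a convex combination of permutation matrices.

## III. Problem Formulation

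There are $m\ge2$ agents. Agent $i$ knows a block of rows $[A_i,b_i]$ of $[A,b]$, where $A\ne0$ has $q$ columns. It also has a deterministic initial state $v_{0,i}\in\mathbb R^q$. At time $n$ it receives the weighted average of the agents' messages, with weights from row $i$ of a random matrix $W_n$. It does not need the individual messages or the names of their senders.

**Assumption 1:** Every $W_n$ is doubly stochastic.

**Assumption 2:** Almost surely, $\sum_{n\ge0}\sum_{i\in S,j\notin S}(W_n)_{ij}=\infty$ for every cut $S$. Equivalently, $\nu_n\to\infty$ almost surely.

**Remark 1:** Assumption 2 is the infinite flow property of [14]. It follows from the network assumptions of [1]. There, finitely many matrices recur infinitely often, and their common fixed points are the consensus vectors. One of them must put positive weight across a given cut, since otherwise all of them would fix its indicator vector. Here the set of matrices may be infinite, and positive weights may tend to zero.

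Let $\mathcal S=\arg\min_p\|Ap-b\|$, which is never empty.

**Problem 1:** Compute the unique solution $x^*$ of
$$\min_x\ \|x-v_0\|\quad\text{subject to}\quad x_1=\dots=x_m\in\mathcal S.$$

With $\bar v=\frac1m\sum_iv_{0,i}$, this solution is
$$x^*=\mathbf 1\otimes(\bar v+y^*),\qquad y^*=A^+(b-A\bar v).\tag{3}$$
When $Ax=b$ is consistent, $x^*$ is the limit in [1, Theorem 1].

## IV. Main Results

Choose a step size $\gamma>0$ such that
$$\varepsilon:=\gamma\max_i\|A_i\|^2\le\tfrac12,$$
and define
$$\kappa=\frac{m\max_i\|A_i\|^2}{\lambda^+_{\min}(A^TA)}\ge1,\qquad \mu=\frac\varepsilon\kappa\le\frac12.$$
Let $H_i=\gamma A_i^TA_i$ and
$$C_i=\sigma_iI-H_i,\qquad\sigma_1=-2(m-1),\qquad\sigma_2=\dots=\sigma_m=2.$$
Then $\sum_i\sigma_i=0$, and
$$C_1\preceq-2(m-1)I,\qquad\tfrac32I\preceq C_i\preceq2I\ \ (i\ge2),\qquad\|C_i^{-1}\|\le\tfrac23\ \ (\text{all }i).\tag{4}$$
For now, the agents share $\gamma$ and agent 1 knows $m$. Theorem 3 removes these requirements. Starting from $v_0$ and $z_0=0$, the algorithm is
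$$\begin{aligned}
y_{n,i}&=C_i^{-1}\big(z_{n,i}+\gamma A_i^T(A_iv_{n,i}-b_i)\big),\\
z_{n+1}&=z_n+(W_n-I)y_n,\\
v_{n+1}&=\tfrac12v_n+\tfrac12W_nv_n.
\end{aligned}\tag{5}$$
The estimate of agent $i$ is $x_{n,i}=v_{n,i}+y_{n,i}$.

**Remark 2:** Agent $i$ transmits $y_{n,i}$ and $v_{n,i}$. If all agents start from the same point, then $v_n$ is constant and one vector suffices, as in [1]. An agent with no active link does nothing. Unlike in [1], each agent inverts one matrix at the start. Its order can be taken to be the number of the agent's own rows, because
$$C_i^{-1}=\sigma_i^{-1}\big(I+\gamma A_i^T(\sigma_iI-\gamma A_iA_i^T)^{-1}A_i\big).$$

**Remark 3:** If the terms $H_i$ are dropped, $y_n$ performs Krasnoselskii-Mann steps with relaxations $1/\sigma_i$. Thus agent 1 moves away from its neighbors. Since $\sum_iz_{n,i}=0$, (5) gives
$$y_{n,1}=\frac1{m-1}\sum_{i\ge2}y_{n,i}-\frac{\gamma}{2(m-1)}\sum_iA_i^T(A_ix_{n,i}-b_i).$$
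So agent 1 is always one step along the total gradient ahead of the mean of the others, even while the network is disconnected. In [15], a server maintains a related identity through direct contact with every worker.

Our main result is the following.

**Theorem 1:** Let Assumption 1 hold, and let $b$ and $v_0$ be arbitrary. On every realization, Algorithm (5) satisfies
$$\|x_n-x^*\|\le K\Big(1-\frac\mu\Gamma\Big)^{\nu_n}\quad\text{for all }n\ge0,\tag{6}$$
where
$$\Gamma=\begin{cases}2000\,m^3&\text{if }\varepsilon\le(2m)^{-4},\\(4m)^{4m}&\text{if }(2m)^{-4}<\varepsilon\le\frac12,\end{cases}$$
$$K=\frac{3\sqrt m}{\mu}\Big(G(v_0)+\gamma\sum_i\|A_i^T(A_iv_{0,i}-b_i)\|\Big).$$
In particular, $x_n\to x^*$ almost surely under Assumptions 1 and 2.

**Remark 4:** For $\varepsilon=(2m)^{-4}$, the error is at most $\eta$ after $32000\,m^7\kappa\ln(K/\eta)$ rounds. Since (6) holds on every realization, the weights may depend on the states or be chosen by an adversary.

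The proof uses four lemmas. The first concerns plain averaging and is in the spirit of the sorted-sum Lyapunov functions of [16]. The use of a cut at a gap between sorted states, here and in Lemma 6, follows [17].

**Lemma 3:** Let $v_{n+1}=\frac12(v_n+W_nv_n)$. Then
$$\sum_i\|v_{n+1,i}-v_{n,i}\|\le\tfrac12J_{W_n}(v_n)\le G(v_n)-G(v_{n+1}).\tag{7}$$
If $[s,t)$ is a round, then $G(v_t)\le(1-m^{-3})G(v_s)$.

*Proof:* See Appendix A.

Let $X$ be the range of $A^T$. It is invariant under every $C_i$, and hence under $C_i^{-1}$. On $X$, the matrix
$$H=\gamma A^TA=-\sum_iC_i$$
is invertible, with smallest eigenvalue $m\mu$. For $y\in X^m$, define
$$(T_ny)_i=y_i+C_i^{-1}\big((W_n-I)y\big)_i,$$
$$c(y)=-H^{+}\sum_iC_iy_i,\qquad V(y)=\sum_i\big\langle y_i-c(y),\,C_i(y_i-c(y))\big\rangle.$$

**Lemma 4:** The quadratic form $V$ is nonnegative on $X^m$, so $\sqrt V$ is a seminorm. Moreover,
$$\frac\mu2\|y-\mathbf 1\otimes c(y)\|^2\le V(y)\le\frac{5m}\mu R(y)^2,\tag{8}$$
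$$V(T_ny)\le V(y)-\tfrac13\mathcal D_{W_n}(y).\tag{9}$$

*Proof:* See Appendix B.

In the next two lemmas, $[s,t)$ is a round, $y_s,\dots,y_t$ is any sequence with $y_{n+1}=T_ny_n$, and
$$\delta=\sum_{n=s}^{t-1}\mathcal D_{W_n}(y_n).$$

**Lemma 5:** If $\varepsilon\le\frac12$, then $R(y_s)^2\le m^2(4m)^{4m-4}\,\delta$.

*Proof:* See Appendix C.

**Lemma 6:** If $\varepsilon\le(2m)^{-4}$, then $R(y_s)^2\le64m^2\delta$.

*Proof:* See Appendix D.

*Proof of Theorem 1:*

Let $[s,t)$ be a round and $y\in X^m$. Apply Lemma 5 or 6 to the sequence generated from $y$ by $T_s,\dots,T_{t-1}$. In either case $R(y)^2\le\Gamma\delta/(30m)$, so $V(y)\le\Gamma\delta/(6\mu)$ by (8). By (9), $V$ decreases during the round by at least $\delta/3\ge2\mu V(y)/\Gamma$. Hence
$$\sqrt{V(T_{t-1}\cdots T_sy)}\le\Big(1-\frac\mu\Gamma\Big)\sqrt{V(y)}.\tag{10}$$

Now consider (5). By (1) and induction,
$$\sum_iz_{n,i}=0,\qquad z_n,y_n\in X^m,\qquad\frac1m\sum_iv_{n,i}=\bar v.\tag{11}$$
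Subtracting the first line of (5) at consecutive times gives
$$y_{n+1}=T_ny_n+\xi_n,\qquad\xi_{n,i}=C_i^{-1}H_i(v_{n+1,i}-v_{n,i})\in X.$$
Write $G_n=G(v_n)$. By (4) and (7),
$$R(\xi_n)\le\sum_i\|\xi_{n,i}\|\le\tfrac13(G_n-G_{n+1}).$$
Thus $\sqrt{V(\xi_n)}\le\sqrt{m/\mu}\,(G_n-G_{n+1})$ by (8). The maps $T_n$ are linear and do not increase the seminorm $\sqrt V$. Therefore, for all $s<t$,
$$\sqrt{V(y_t)}\le\sqrt{V(T_{t-1}\cdots T_sy_s)}+\sqrt{m/\mu}\,(G_s-G_t).$$
Define $U_n=\sqrt{V(y_n)}+2\sqrt{m/\mu}\,G_n$. Then
$$U_t\le\sqrt{V(T_{t-1}\cdots T_sy_s)}+\sqrt{m/\mu}\,(G_s+G_t),$$
so $U_n$ is nonincreasing. If $[s,t)$ is a round, Lemma 3 gives $G_s+G_t\le2(1-\frac1{2m^3})G_s$. Together with (10) and $\mu/\Gamma\le1/(2m^3)$, this yields $U_t\le(1-\mu/\Gamma)U_s$. Consequently,
$$U_n\le(1-\mu/\Gamma)^{\nu_n}U_0.\tag{12}$$

It remains to bound the error by $U_n$. By (3), $y^*\in X$ and $Hy^*=\gamma A^T(b-A\bar v)$. By (5) and (11),
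$$H\big(c(y_n)-y^*\big)=-\sum_iH_i(v_{n,i}-\bar v).$$
Since $\sum_i\|v_{n,i}-\bar v\|\le\frac2mG_n\le G_n$, we obtain $\sqrt m\,\|c(y_n)-y^*\|\le G_n/(2\mu)$. Hence
$$\begin{aligned}
\|x_n-x^*\|&\le\|v_n-\mathbf 1\otimes\bar v\|+\|y_n-\mathbf 1\otimes c(y_n)\|+\sqrt m\,\|c(y_n)-y^*\|\\
&\le\sqrt{2V(y_n)/\mu}+G_n/\mu\ \le\ \sqrt{2/\mu}\,U_n.
\end{aligned}\tag{13}$$
Finally, $R(y_0)\le\frac23\gamma\sum_i\|A_i^T(A_iv_{0,i}-b_i)\|$, so (8) gives $\sqrt{2/\mu}\,U_0\le K$. Now (12) and (13) prove (6). ∎

**Theorem 2:** Under Assumptions 1 and 2, $x_n\to x^*$ in mean square. In addition:

*i)* If $\{W_n\}$ is stationary and ergodic, choose $B$ such that $p=\Pr([0,B)\text{ is a round})>0$. Then, almost surely,
$$\limsup_{n\to\infty}\frac1n\ln\|x_n-x^*\|\le-\frac{p\mu}{B\Gamma}.$$

*ii)* If each interval $[s,s+B)$ is a round with conditional probability at least $p$ given $W_0,\dots,W_{s-1}$, then
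$$E\|x_n-x^*\|^2\le K^2(1-p\mu/\Gamma)^{\lfloor n/B\rfloor}.$$

*Proof:* See Appendix E.

**Remark 5:** The algorithm uses neither $B$ nor $p$, and part i) needs no mixing condition. Part ii) covers the networks of [5]. There, positive weights are at least some $w>0$, and each link of a spanning tree is present at each time with probability at least some $p_0>0$. By $*$-mixing, there is a lag $l$ after which this probability, conditional on the past, is at least $p_0/2$. Requiring each tree link at $\lceil1/w\rceil$ prescribed times, all spaced $l$ apart, verifies the hypothesis. On these networks we therefore obtain an exponential least squares rate in place of the sublinear rate of [5, Theorem 4], and without its rank assumption.

Next we let the agents find the parameters themselves. The ingredients, maximum consensus and counting by averaging [18], are standard. Agent $i$ draws $p_{0,i}$ uniformly from $[0,1]$, independently of the other agents, and sets $k_{0,i}=\|A_i\|^2$ and $h_{0,i}=1$. Any distinct labels $p_{0,i}$ would also do. Let $\chi_{n,i}=1$ if $p_{n,i}=p_{0,i}$, and $\chi_{n,i}=0$ otherwise. The three scalars are updated by
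$$\begin{aligned}
p_{n+1,i}&=\max\{p_{n,i},(W_np_n)_i\},\\
k_{n+1,i}&=\max\{k_{n,i},(W_nk_n)_i\},\\
h_{n+1}&=\tfrac12(h_n+W_nh_n)+\chi_{n+1}-\chi_n.
\end{aligned}\tag{14}$$
At time $n$, agent $i$ lets $\hat m$ be an integer $\ge2$ nearest to $1/h_{n,i}$, with $\hat m=2$ if $h_{n,i}\le0$. It lets $\hat k=2^{\lceil\log_2k_{n,i}\rceil}$, with $\hat k=1$ if $k_{n,i}=0$. It then evaluates the first line of (5) with
$$\gamma=\frac1{(2\hat m)^4\hat k},\qquad\sigma_i=2-2\hat m\chi_{n,i}.\tag{15}$$

**Theorem 3:** Let Assumptions 1 and 2 hold. Almost surely, the algorithm (5), (14), (15) converges to $x^*$, and there is a finite random $K'$ such that
$$\|x_n-x^*\|\le K'\Big(1-\frac1{64000\,m^7\kappa}\Big)^{\nu_n}\quad\text{for all }n\ge0.$$

*Proof:* See Appendix F.

**Remark 6:** In Theorem 3, all agents follow the same rule and initially know only their own data. We do not claim mean square convergence for this variant.

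## V. Numerical Examples

Both examples have $m=2$ and $q=1$ and can be computed exactly. The link has weight $w_n\in[0,1]$ at time $n$.

*Example 1:* Agent 1 holds $x=0$ and agent 2 holds $x=1$, so the least squares solution is $\frac12$. The iteration of [1] is
$$x_{n+1,i}=x_{n,i}+\tfrac{1-\beta}2\big((W_n-I)x_n\big)_i-\tfrac{\beta\theta_i}2(x_{n,i}-b_i),$$
with $\beta\in(0,1)$ and $\theta_i>0$. It cannot converge to $(\frac12,\frac12)$, because its increments would then have nonzero limits. Algorithm (5) with $v_0=0$ gives
$$x_n-x^*=(x_0-x^*)\prod_{l<n}\Big(1-\frac{2\gamma w_l}{4-\gamma^2}\Big),\qquad x_0=\Big(0,\ -\frac\gamma{2-\gamma}\Big).$$
Here $\mu=\gamma$, and $x_n\to x^*$ exactly when $\sum_lw_l=\infty$. Thus Assumption 2 cannot be dropped, and the exponent in (6) has the right order in $\mu$ and $\nu_n$.

*Example 2:* Let $A_1=b_1=1$ and $A_2=b_2=0$. Gradient tracking [9] with step $\alpha>0$ and $x_0=0$ is
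$$x_{n+1}=W_nx_n-\alpha g_n,\qquad g_{n+1,i}=(W_ng_n)_i+A_i^2(x_{n+1,i}-x_{n,i}),$$
where $g_0=(-1,0)$. Let $w_n=0$ for $1\le n\le\tau$ and $w_n=\frac12$ otherwise, where $\Pr(\tau\ge n)=1/n$. This network satisfies the assumptions of [1]. We have $g_{1,2}=-\frac12$, and hence $x_{n+1,2}=\alpha n/2$ for $n\le\tau$. It follows that $E[x_{n+1,2}^2]\ge\alpha^2n/4$. Gradient tracking therefore diverges in mean square for every step size, whereas (5) converges by Theorem 2.

## VI. Conclusion

The distribution-free convergence established in [1] for consistent equations extends to least squares problems, with messages of size $O(q)$ and constant parameters. One negative relaxation makes the limit exact. It also yields a rate per round that is independent of the dimension and, for a suitable step size, polynomial in the number of agents. We have kept the assumption of double stochasticity, and we do not claim that the power $m^7$ is optimal.

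## Appendix A

*Proof of Lemma 3:* The first inequality in (7) follows from (1). The second states that
$$G\big(\tfrac12(v+Wv)\big)+\tfrac12J_W(v)\le G(v).$$
The left side is convex in $W$, so by Lemma 2 we may take $W$ to be the matrix of a permutation $\pi$. The norm $\|a\|$ is a fixed multiple of the average of $|\langle e,a\rangle|$ over unit vectors $e$, so we may take $q=1$.

A real vector is a constant vector plus a nonnegative combination of the indicators of its upper level sets. Both $G(v)$ and $J_W(v)$ are additive over this decomposition, and the first term is subadditive. Thus we may take $v$ to be the indicator of a set $S$.

Suppose that exactly $k$ indices $i\in S$ have $\pi(i)\notin S$. Then $J_W(v)=2k$. The vector $\frac12(v+Wv)$ has $|S|-k$ ones, $2k$ halves and $m-|S|-k$ zeros. Its value of $G$ is
$$(|S|-k)(m-|S|-k)+k(m-2k)=G(v)-k^2\le G(v)-k.$$
This proves (7).

Now let $[s,t)$ be a round and $\Delta=G(v_s)-G(v_t)$. Let $(m-1)g$ be the diameter of the states at time $s$; we may assume $g>0$. Projecting onto the line through two farthest states, we find a cut across which all distances are at least $g$. By (7), the agents together travel at most $\Delta$, so these distances stay at least $g-\Delta$. Applying Definition 1 to the cut and its complement gives
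$$2\Delta\ge\sum_{n=s}^{t-1}J_{W_n}(v_n)\ge2(g-\Delta).$$
Thus $g\le2\Delta$, and $G(v_s)\le\frac12m(m-1)^2g\le m^3\Delta$. ∎

## Appendix B

*Proof of Lemma 4:* Write $c=c(y)$, $w=y_1-c\in X$ and $d_i=y_i-y_1$. The definition of $c$ gives $\sum_iC_i(y_i-c)=0$, that is, $Hw=\sum_{i\ge2}C_id_i$. Expanding $y_i-c=w+d_i$, we find
$$V(y)=\sum_{i\ge2}\langle d_i,C_id_i\rangle+2\langle w,Hw\rangle-\langle w,Hw\rangle=\sum_{i\ge2}\langle d_i,C_id_i\rangle+\langle w,Hw\rangle.$$
By (4),
$$V(y)\ge\sum_i\|d_i\|^2+m\mu\|w\|^2\ge\frac\mu2\sum_i\|d_i+w\|^2.$$
For the upper bound, the sum over $i\ge2$ is at most $2mR(y)^2\le mR(y)^2/\mu$. Also $\langle w,Hw\rangle\le\|Hw\|^2/(m\mu)\le4mR(y)^2/\mu$. This proves (8).

Let $u=(W_n-I)y$. Since $\sum_iu_i=0$, we have $c(T_ny)=c$. By (1) and (4),
$$V(T_ny)-V(y)=2\langle y,u\rangle+\sum_i\langle u_i,C_i^{-1}u_i\rangle\le-\mathcal D_{W_n}(y)+\tfrac23\mathcal D_{W_n}(y).\qquad∎$$

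## Appendix C

In this appendix and the next, $N=m-1$. For a single step we omit the time index and mark the next value by $+$. We write $\mathcal D=\mathcal D_W(y)$, $u=(W-I)y$ and $\Delta_i=y_i^+-y_i=C_i^{-1}u_i$.

*Proof of Lemma 5:* Fix any $r_0>\sqrt\delta$ and put $r_k=(16m^2)^kr_0$. In graph number $k$, join $i$ and $j$ when $\|y_{s,i}-y_{s,j}\|\le r_k$. It suffices to show that graph $m-1$ is connected. Indeed, then $R(y_s)\le m(4m)^{2m-2}r_0$, and we let $r_0\downarrow\sqrt\delta$.

Suppose it is not connected. The numbers of components of graphs $0,\dots,m-1$ are nonincreasing and lie in $\{2,\dots,m\}$. So two consecutive graphs $k$ and $k+1$ have the same components. Put $r=r_k$ and $B=4m^2r$.

For each component $S$, let $p_S$ be the state at time $s$ of one member, chosen to be agent 1 if $1\in S$. The members of $S$ start within $Nr$ of $p_S$, and different points $p_S$ are more than $4B$ apart. We claim that
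$$\|y_{n,i}-p_S\|\le B\quad\text{for every component }S,\ i\in S,\ s\le n\le t.\tag{16}$$

This holds at time $s$. Assume it up to a time $n<t$, fix $S$, and define
$$a_j=y_j-p_S,\qquad Q=\sum_{i\in S}C_ia_i,\qquad F=\sum_{i\in S}\langle a_i,C_ia_i\rangle.$$
At times $s,\dots,n$, any $i\in S$ and $j\notin S$ satisfy $\|y_i-y_j\|\ge2B$. Hence $\|a_i\|$ and $\|a_j\|$ are both at most $\frac32\|y_i-y_j\|$. Applying (2) to the vectors $a_j$ gives
$$\|Q^+-Q\|=\Big\|\sum_{i\in S}u_i\Big\|\le\frac32\cdot\frac{\mathcal D}{2B}\le\frac{\mathcal D}r.$$
Using $2\langle a_i,a_j-a_i\rangle\le\|a_j\|^2-\|a_i\|^2$ and applying (2) to the numbers $\|a_j\|^2$ gives
$$F^+-F=\sum_{i\in S}\big(2\langle a_i,u_i\rangle+\langle u_i,C_i^{-1}u_i\rangle\big)\le\tfrac94\mathcal D+\tfrac23\mathcal D\le3\mathcal D.$$
At time $s$ we have $\|Q\|\le2N^2r$ and $F\le2N^3r^2$. Since $\delta\le r^2$, at time $n+1$ we have
$$\|Q\|\le2m^2r,\qquad F\le m^4r^2.$$

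If $1\notin S$, then $\|a_i\|^2\le F\le B^2$ for $i\in S$, by (4). If $1\in S$, then $C_S:=\sum_{i\in S}C_i\preceq-2I$, because $S$ omits at least one agent. With $d_i=a_i-a_1$,
$$F=\sum_{i\in S\setminus\{1\}}\langle d_i,C_id_i\rangle+2\langle a_1,Q\rangle-\langle a_1,C_Sa_1\rangle\ge\sum_{i\in S}\|d_i\|^2+\|a_1\|^2-\|Q\|^2.$$
Thus $\|a_i\|^2\le2(F+\|Q\|^2)\le10m^4r^2\le B^2$ for $i\in S$. This proves (16).

Different components therefore stay at distance at least $2B$ throughout the round. Definition 1 gives $\delta\ge4B^2>r^2$, a contradiction. ∎

## Appendix D

*Proof of Lemma 6:* We may assume $R:=R(y_s)>0$. Put $\rho=R/(4N)$. We suppose that $\delta\le\rho^2/4$ and derive a contradiction, which proves $R^2<64N^2\delta$.

Let $e$ be the unit vector from $y_{s,1}$ toward a farthest state at time $s$. Define the heights $h_{n,i}=\langle e,y_{n,i}-y_{s,1}\rangle$. At time $s$ they include $0$ and $R$, so some interval $(a,a+4\rho)\subseteq(0,R)$ contains none of them. The set $S=\{i:h_{s,i}\le a\}$ is a cut containing agent 1. Consider the property
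$$h_1<a+\rho,\qquad h_i<a+2\rho\ \ (i\in S),\qquad h_j>a+3\rho\ \ (j\notin S).\tag{17}$$
It holds at time $s$, and it keeps distances across the cut above $\rho$. If it held throughout the round, Definition 1 would give $\delta\ge\rho^2$. So it first fails at some time $\tau\in(s,t)$.

Let $\ell=\sum_i\|\Delta_i\|$. Let $L$ and $L_1$ be the sums of $\ell$ and of $\|\Delta_1\|$ over the steps $s,\dots,\tau-1$. We bound $L$ from above and then from below.

*Step 1: The path length of agent 1.* Put $\varphi_j=\|y_j-y_1\|$ and $\Psi=\sum_{i\in S}\varphi_i$. For $i\ge2$ we have $\Delta_i=\frac12u_i+\frac12H_i\Delta_i$, and so
$$\varphi_i^+-\varphi_i\le\tfrac12\sum_jW_{ij}(\varphi_j-\varphi_i)+\tfrac\varepsilon2\|\Delta_i\|+\|\Delta_1\|.$$
For agent 1, (4) gives
$$N\|\Delta_1\|\le\tfrac12\|u_1\|\le\tfrac12\sum_jW_{1j}(\varphi_j-\varphi_1).$$
Add these inequalities over $S$. Using $|S|-1\le N-1$ and (2), we obtain
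$$\Psi^+-\Psi+\|\Delta_1\|\le\tfrac12\sum_{i\in S,\,j\notin S}W_{ij}\varphi_j+\tfrac\varepsilon2\ell\le\frac{\mathcal D}{2\rho^2}(\rho+\Psi)+\tfrac\varepsilon2\ell.$$
The last step uses $\varphi_j\le\|y_i-y_j\|+\Psi$ and $\|y_i-y_j\|\ge\rho$ across the cut.

Let $M$ be the largest of $L_1,\Psi_s,\dots,\Psi_\tau$. Summing over time, with $\Psi_s\le(N-1)R$ and $\delta\le\rho^2/4$, gives $M\le NR+M/8+\varepsilon L/2$. Hence
$$L_1\le\tfrac87\big(NR+\tfrac\varepsilon2L\big).\tag{18}$$

*Step 2: The total path length.* We have $y^+=\frac12(y+Wy)+\zeta$, where
$$\zeta_1=m\Delta_1+\tfrac12H_1\Delta_1,\qquad\zeta_i=\tfrac12H_i\Delta_i\ \ (i\ge2).$$
Adding $\zeta$ changes $G$ by at most $m\sum_i\|\zeta_i\|$. Also $\ell\le\frac23J_W(y)$ by (1) and (4). Therefore (7) gives
$$G(y^+)\le G(y)-\tfrac34\ell+m^2\|\Delta_1\|+\tfrac12m\varepsilon\ell.$$
Sum over time and use $G(y_s)\le m^2R$ and (18):
$$\tfrac34L\le m^2R+m^2L_1+\tfrac12m\varepsilon L\le\tfrac87m^3R+m^2\varepsilon L.$$
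Since $m^2\varepsilon\le1/64$, it follows that
$$L\le2m^3R<8m^4\rho.\tag{19}$$

*Step 3: Violating (17) requires a longer path.* Define $\psi(x)$ to be $0$ for $x\le0$, $2x^2$ on $[0,\frac12]$, $1-2(1-x)^2$ on $[\frac12,1]$, and $1$ for $x\ge1$. Let
$$\phi_1(h)=\psi\Big(\frac{h-a}\rho\Big),\qquad\phi_2(h)=\psi\Big(\frac{h-a}\rho-1\Big)-\psi\Big(\frac{h-a}\rho-3\Big).$$
Both functions take values in $[0,1]$. Their derivatives are bounded by $2/\rho$ and are $(4/\rho^2)$-Lipschitz. Put
$$\Phi_k=\tfrac12\sum_i\sigma_i\phi_k(h_i)=\sum_{i\ge2}\phi_k(h_i)-N\phi_k(h_1).$$
At time $s$ we have $\Phi_1\ge1$ and $\Phi_2=0$.

If $h_{\tau,1}\ge a+\rho$, then $\Phi_1\le0$ at time $\tau$. Otherwise $\phi_2(h_{\tau,1})=0$, and some agent $i\ge2$ violates (17). Every step has length at most $\sqrt\delta<\rho$, so $h_{\tau,i}\in[a+2\rho,a+3\rho]$, and $\Phi_2\ge1$ at time $\tau$. In either case, one of the two sums changes by at least 1. Call it $\Phi$, and call its function $\phi$.

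We estimate one step of $\Phi$. By (4) and (1), $\sum_i|\sigma_i|\|\Delta_i\|^2\le\|u\|^2\le\mathcal D$. Taylor's formula and $\sigma_i\Delta_i=u_i+H_i\Delta_i$ give
$$2|\Phi^+-\Phi|\le\Big|\sum_{i,j}W_{ij}\phi'(h_i)(h_j-h_i)\Big|+\frac{2\varepsilon\ell}\rho+\frac{2\mathcal D}{\rho^2}.$$
Double stochasticity gives $\sum_{i,j}W_{ij}(\phi(h_j)-\phi(h_i))=0$. By Taylor's formula again, the first term on the right is at most $2\mathcal D/\rho^2$. Summing over time and using (19), we reach the contradiction
$$1\le\frac{2\delta}{\rho^2}+\frac{\varepsilon L}\rho<\frac12+8m^4\varepsilon\le1.\qquad∎$$

## Appendix E

*Proof of Theorem 2:* By (6), the error is bounded by the deterministic constant $K$ and tends to zero almost surely. Dominated convergence gives convergence in mean square.

For i), a suitable $B$ exists by Assumption 2. By the ergodic theorem, almost surely $pn+o(n)$ of the intervals $[s,s+B)\subseteq[0,n)$ are rounds. At least a fraction $1/B$ of them have the same value of $s$ modulo $B$, and these are disjoint. Thus $\liminf\nu_n/n\ge p/B$, and (6) gives the claim.

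For ii), let $I_k$ be the indicator that $[kB,(k+1)B)$ is a round. Then $\nu_n\ge\sum_{k<\lfloor n/B\rfloor}I_k$, and
$$E\big[(1-\mu/\Gamma)^{2I_k}\mid W_0,\dots,W_{kB-1}\big]\le1-p\mu/\Gamma.$$
Square (6) and condition successively. ∎

## Appendix F

*Proof of Theorem 3:* Fix a realization with infinite flow and distinct labels $p_{0,i}$. Each sequence $p_{n,i}$ is nondecreasing and bounded by the largest label, so it converges. The entries of $u_n=(W_n-I)p_n$ sum to zero, so
$$\sum_i|u_{n,i}|=2\sum_i(p_{n+1,i}-p_{n,i}),$$
which is summable in $n$. By (1), $\sum_n\mathcal D_{W_n}(p_n)=-2\sum_n\langle p_n,u_n\rangle<\infty$.

If the limits were not all equal, the agents with the largest limit would form a cut with finite total weight. Hence every $p_{n,i}$ tends to the largest label. The same argument shows that $k_{n,i}$ increases to $k^*=\max_j\|A_j\|^2>0$.

After finitely many steps, therefore, $\chi_{n,i}=1$ only for the agent with the largest label. Call it agent 1. Since $\sum_ih_{n,i}=\sum_i\chi_{n,i}$ for all $n$, Lemma 3 then gives $h_{n,i}\to1/m$. The map $k\mapsto2^{\lceil\log_2k\rceil}$ is constant on an interval with right endpoint $k^*$ that includes $k^*$. So from some time $n_0$ on, all agents have $\hat m=m$ and the same $\hat k\in[k^*,2k^*)$. From then on they run (5) with fixed parameters satisfying
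$$\tfrac12(2m)^{-4}<\varepsilon\le(2m)^{-4}.$$

Before time $n_0$, each matrix $C_i$ formed from (15) is invertible and preserves $X$. Indeed, $|\sigma_i|\ge2$, and the local step size satisfies $\gamma\|A_i\|^2\le\frac12$. Thus (11) holds at all times. The derivation of (12) and (13) used the initial condition only through (11), so it applies from time $n_0$, with $\mu/\Gamma\ge1/(64000\,m^7\kappa)$. In any family of disjoint rounds, at most $n_0$ start before time $n_0$. These rounds and the first $n_0$ errors are absorbed into $K'$. ∎
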